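\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calH}{\mathcal{H}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\diag}{diag}

\title{Coreset Active Learning without Knowing the Group: An Amenability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group-invariant coreset labels a pool with one query per cluster of orbits, but it must be told the symmetry group. We study when this knowledge can be dispensed with. Suppose that a pool in the unit ball of $\R^d$ is covered by neighborhoods of $K$ orbits of an unknown closed group of linear maps, using transformations of bounded size, and that the labels are invariant under these transformations with a margin. If the group is amenable, a single active learner reaches error $\eta$ with $(1+3\theta)K+\widetilde O(d^8/(\theta\eta))$ labels, for any $\theta\in(0,1/2]$. This covers compact groups, scalings and shears, as well as rigid motions and similarities in homogeneous coordinates. A variant tolerates a fraction $\eta/128$ of exceptional points with $\widetilde O(K+d^8/\eta)$ labels. The main ingredient is that the bounded part of every closed amenable matrix group has an approximate description of polynomial length. We also prove that an additive term of order $d^4/\eta$ is unavoidable, and that coresets chosen before any label is seen can need order $K/\eta$ labels. Without amenability, $e^{\Omega(d)}$ labels can be necessary even for $K=2$. The guarantees concern the number of labels, not the running time.
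\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{abels} are the scarce resource in many classification problems, and \emph{active learning} (AL) tries to spend them only where they are needed. \emph{Coreset} methods do so geometrically, by querying a small set of points that covers the unlabeled pool~\cite{sener}. When the labels are invariant under a group of transformations, one query settles a whole orbit, and it is enough to cover the pool modulo the group.

Ayres, Bermudez, de Almeida and Borsoi~\cite{grinco} developed this idea into GRINCO, which runs $k$-center selection in the quotient space. Their method needs the group, and they leave unknown and approximate symmetries as an open direction. Their experiments indicate how general an answer should be. One uses quarter-turns, which form a compact group of isometries. Another uses positive rescalings, which are neither compact nor isometric. A third uses rotations by at most $30^\circ$, which form only a piece of a group.

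The statistical benefit of a \emph{known} group has been studied in PAC learning~\cite{shao} and in kernel regression~\cite{tahmasebi}. For an \emph{unknown} group, Benton \emph{et al.}~\cite{benton} learn ranges of augmentations from training data. Christie and Aston~\cite{christie} show that nonparametric regression can adapt to an unknown subgroup of a given Lie group, by searching a metric space of closed subgroups. Their guarantee is a convergence rate whose constants depend on the groups. Soleymani \emph{et al.}~\cite{soleymani} give a polynomial-time method for subgroups of bounded index in a known finite group. These works use passively sampled data.

In AL there are two further obstacles. First, each candidate group asks for a different coreset, so labels bought for one candidate may be useless for another. Second, there is a continuum of candidates, and a noncompact group can have exponentially many independent elements of bounded size. We show that adaptive querying removes the first obstacle, and that \emph{amenability} governs the second. Our contributions are the following.

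\begin{itemize}
\item We prove that the bounded part of any closed amenable subgroup of $\GL_d(\R)$ can be specified approximately by polynomially many bits, with a bound that is uniform over all such groups (Theorem~\ref{thm:desc}).
\item We give a learner that does not know the group, the coreset size $K$ or the coverage radius. For amenable groups and labels with a margin, it uses $(1+3\theta)K$ labels plus a term polynomial in $d$, $1/\theta$ and $1/\eta$, up to logarithms. A variant allows a small fraction of points to violate the symmetry (Theorem~\ref{thm:main}).
\item We show that the additive term must be at least of order $d^4/\eta$, and that no coreset chosen in advance has such a guarantee (Theorem~\ref{thm:lower}).
\item We show that the guarantee fails for the discrete subgroups of the Lorentz group. It also fails for the discrete subgroups of \emph{every} closed non-amenable matrix group, acting on square matrices (Theorem~\ref{thm:free}).
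\end{itemize}

Section~\ref{sec:background} sets up the model. Section~\ref{sec:approach} presents the learner and its guarantees, and Section~\ref{sec:lower} presents the lower bounds. Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\section{Background on AL, coresets and amenable groups}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm. The letters $c,C>0$ in estimates denote absolute constants. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $M$, $1+\rho$, $1/r$ and $1/\delta$, which are defined below.

\subsection{Active Learning}

The pool $P$ consists of $M\ge2$ points of the unit ball of $\R^d$, with fixed hidden labels $y:P\to\calY$ in a finite set. A learner sees $P$, queries labels one at a time and outputs $\hat y:P\to\calY$. Its \emph{error} is the fraction of $P$ on which $\hat y\ne y$. We denote the target error by $\eta$ and the allowed failure probability by $\delta$. A learner is \emph{label-blind} if it chooses all its queries, possibly at random, before seeing any label. Geometric coreset rules with a fixed representation are label-blind.

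\subsection{Coresets modulo bounded transformations}

For a closed subgroup $G\le\GL_d(\R)$ and $\rho>0$, define
\begin{align*}
G(\rho)&=\{g\in G:\|g-I\|\le\rho,\ \|g^{-1}-I\|\le\rho\},\\
d_{G,\rho}(x,z)&=\min_{g\in G(\rho)}|x-gz|.
\end{align*}

\begin{example}
If $G\le O(d)$ and $\rho=2$, then $d_{G,\rho}$ is the quotient metric of~\cite{grinco}. For positive rescalings, $G(\rho)$ consists of the factors between $1/(1+\rho)$ and $1+\rho$. For planar rotations by multiples of $10^\circ$ and $\rho=2\sin15^\circ$, it is $\{0^\circ,\pm10^\circ,\pm20^\circ,\pm30^\circ\}$. Affine actions become linear when $x$ is replaced by $(x,1)/\sqrt2$.
\end{example}

We make two assumptions, with a radius $r\in(0,1]$, an integer $K\le M$ and a fraction $\nu\ge0$.
\begin{itemize}
\item[A1:] \emph{Coverage.} There are $z_1,\dots,z_K\in P$ such that $\min_k d_{G,\rho}(x,z_k)\le r$ for every $x\in P$.
\item[A2:] \emph{Invariance with a margin.} There is a set $B\subseteq P$ of at most $\nu M$ exceptional points such that, for every $z\in P$, all $x\in P\setminus B$ with $d_{G,\rho+r}(x,z)\le2r$ have the same label.
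\end{itemize}
A1 is the coverage hypothesis of~\cite{grinco}. A2 takes the place of the invariance and Lipschitz hypotheses used there. It requires invariance only under bounded transformations, and $B$ absorbs label noise and points near class boundaries. If $\nu=0$ and $G,\rho,r$ are known, the $K$ labels of a coreset determine all labels. This is our benchmark.

\subsection{Amenable groups}

A locally compact group is \emph{amenable} if each of its continuous affine actions on a nonempty compact convex set has a fixed point. Compact groups and solvable groups are amenable. The property passes to closed subgroups, to extensions and to closures of continuous homomorphic images. Hence every closed group of rigid motions, of similarities or of triangular matrices is amenable. We use three classical results.
\begin{itemize}
\item[F1:] If $G\le\GL_d(\R)$ is closed and amenable, then its Zariski closure in $\GL_d(\R)$ is amenable (Moore~\cite{moore}; see also~\cite[Ch.~4]{zimmer}).
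\item[F2:] A connected Lie group is amenable if and only if it is compact modulo its solvable radical. Otherwise it contains a discrete free subgroup of rank two~\cite[Ch.~3]{paterson}.
\item[F3:] A linear group in characteristic zero is virtually solvable or contains a free subgroup of rank two (Tits~\cite{tits}).
\end{itemize}

\section{Proposed approach: competing coresets for an unknown group}\label{sec:approach}

The learner keeps a weight on each candidate coreset. It queries points that nearly all candidates leave uncovered, and it tests their joint prediction on random points. The cost of this competition is governed by the logarithm of the number of candidates, so we first bound that number.

\subsection{Short descriptions of amenable groups}

\begin{theorem}[Short descriptions]\label{thm:desc}
Let $R\ge2$ and $0<\varepsilon\le1/4$. There is a family $\calS=\calS(R,\varepsilon)$ of finite sets of $d\times d$ matrices, each containing $I$, with
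\[
\log|\calS|\le C\,d^8\log^4(dR/\varepsilon),
\]
and with the following property. For every closed amenable $G\le\GL_d(\R)$ and every $0<\rho\le R-1$, some $S\in\calS$ satisfies:
\begin{itemize}
\item[(i)] every element of $G(\rho)$ is within $\varepsilon$ of $S$;
\item[(ii)] every element of $S$ is within $\varepsilon$ of $G(\rho+\varepsilon)$.
\end{itemize}
Distances are measured in operator norm.
\end{theorem}

The proof is in Appendix~\ref{app:desc}. It builds on the cube-doubling argument of Babai and Szemer\'edi~\cite{babai} for finite groups, which finds few generators when products of $n$ elements cannot fill $2^n$ separated positions. This argument does not apply directly, because amenable groups can grow exponentially. Moreover, the change of basis that reveals their structure can be arbitrarily ill-conditioned. We therefore apply it twice. The first pass removes the expanding part of each transformation. We then show that products of the remainders grow slowly, \emph{independently of the change of basis}, and this allows a second pass. The growth estimate is related in spirit to Bochi's uniform bounds on the joint spectral radius~\cite{bochi}.

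\subsection{From descriptions to candidate coresets}

A coreset partitions the pool into cells, one for each center. Put
\begin{equation}\label{eq:D}
D=C\,d^8\log^4\frac{2d(1+\rho)}{r},
\end{equation}
with $C$ a sufficiently large constant.

\begin{proposition}\label{prop:prior}
There is a probability distribution $\pi$ on the partitions of $P$, depending only on $P$, with the following property. If A1 and A2 hold for a closed amenable $G$, then some partition $\Pi^*$ with $\pi(\Pi^*)\ge e^{-D}$ has at most $K$ cells, and each of its cells has a single label outside $B$.
\end{proposition}

\begin{proof}
Take integers $i\ge2$, $j\ge1$ and $t\in\{5,\dots,9\}$, and a set $S\in\calS(2^j,2^{-i})$. Choose a smallest set of centers $z\in P$ such that every $x\in P$ is within $t2^{-i}$ of some $Sz$. Assign each $x$ to one such center. Give the resulting partition weight $2^{-i-j}/(5|\calS(2^j,2^{-i})|)$, and add the weights of equal partitions. The total is at most $1$; normalize it to obtain $\pi$.

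Given $G,\rho,r$, take $\varepsilon=2^{-i}\in(r/8,r/4]$, the least $j$ with $2^j\ge1+\rho$, and $t=\lceil r/\varepsilon\rceil+1$. Let $S$ be given by Theorem~\ref{thm:desc}. Since $t\varepsilon\ge r+\varepsilon$, property (i) shows that the centers in A1 are admissible. So there are at most $K$ cells. By (ii), a point $x$ assigned to $z$ has $d_{G,\rho+r}(x,z)\le(t+1)\varepsilon\le2r$, and A2 applies. The weight of this partition is at least $e^{-D}$.
\end{proof}

\subsection{Active learning pipeline}

Algorithm~\ref{alg:main} maintains an ordered list $\calQ$ of labeled points. A partition \emph{votes} at $x$ if the cell of $x$ meets $\calQ$. Its vote is the label of the earliest point of $\calQ$ in that cell. Otherwise it \emph{abstains}.

\begin{algorithm}[t]
\caption{Coreset AL with an unknown group}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Pool $P$ and parameters $\eta,\delta,\theta\in(0,1/2]$.
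\STATE Set $T=\lceil\eta^{-1}\log(M/\delta)\rceil$, $\beta=\theta/(2T)$ and $\calQ=\emptyset$. Give each partition $\Pi$ the weight $\pi(\Pi)$.
\LOOP
\IF{at some $x\in P$ the voters hold less than a fraction $\theta$ of the total weight}
\STATE \emph{Coverage step:} multiply the weights of the partitions that abstain at $x$ by $e^{-\beta}$. Query $x$ and append it to $\calQ$.
\ELSE
\STATE \emph{Audit:} let $\hat y$ be the weighted plurality vote. Query $T$ independent uniform points of $P$.
\STATE If $\hat y$ is correct on all of them, \textbf{return} $\hat y$.
\STATE Otherwise pick one misclassified point $x$. Set to zero the weights of the partitions that vote wrongly at $x$. Append $x$ to $\calQ$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The update is a form of weighted majority~\cite{littlestone}. Charging abstentions less than mistakes follows Sayedi, Zadimoghaddam and Blum~\cite{sayedi}, and the audit is Angluin's simulation of an equivalence query~\cite{angluin}. AL guided by one given cluster tree was studied by Dasgupta and Hsu~\cite{dasgupta}.

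\subsection{Label complexity}

\begin{theorem}[AL with an unknown group]\label{thm:main}
Let $\eta,\delta,\theta\in(0,1/2]$. Suppose that A1 and A2 hold for some closed amenable $G\le\GL_d(\R)$, and let $D$ be as in~\eqref{eq:D}.
\begin{itemize}
\item[(a)] If $\nu=0$, Algorithm~\ref{alg:main} queries at most
\begin{equation}\label{eq:main}
\underbrace{(1+3\theta)K}_{\mathrm{I}}
+\underbrace{\frac{6D}{\theta}\Big\lceil\frac1\eta\log\frac M\delta\Big\rceil}_{\mathrm{II}}
\end{equation}
labels. Its error is at most $\eta$ with probability at least $1-\delta$.
\item[(b)] If $\nu\le\eta/128$, then with probability at least $1-\delta$ the variant in Appendix~\ref{app:main} has error at most $\eta$ and queries at most
\[
C\Big(K\log^2\frac M\delta+\frac D\eta\Big)\log\frac{MD}{\delta}
\]
labels.
\end{itemize}
Neither learner is given $G$, $\rho$, $r$, $K$ or $\nu$.
\end{theorem}

Term I is the known-group benchmark, up to a factor that can be taken arbitrarily close to one. Term II is the cost of finding the symmetry. It is added to $K$ and does not multiply it. Since $K$ can be exponential in $d$, term II can be negligible. Because the learner does not depend on $G$, the bound holds for the most favorable amenable group, including groups that the user has not thought of.

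In part (b), one label per cell is not reliable, since the adaptively chosen queries may fall on exceptional points. The variant samples the pool at several rates. A partition then votes only on the basis of enough points of the cell sampled at a common rate.

\section{Lower bounds}\label{sec:lower}

In this section labels are binary and $\nu=0$. A learner \emph{succeeds} on a family of instances if, on each of them, its error is at most $\eta$ with probability at least $2/3$. We bound its worst-case number of queries. The proofs are in Appendices~\ref{app:lower} and~\ref{app:free}.

\subsection{Amenable groups}

\begin{theorem}\label{thm:lower}
Let $\eta\le1/64$.
\begin{itemize}
\item[(a)] Let $P$ consist of $K$ points at pairwise distances greater than $2r$. Every labeling satisfies A1 and A2 with the trivial group, and success on all of them requires $(1-2\eta)K$ queries.
\item[(b)] Let $d\ge10$. There are a pool with $M\le d^4/\eta$ and a family of labelings, each satisfying A1 and A2 with a closed abelian group, $\rho\le d$, $r\ge\eta/d^2$ and $K\le d^2/\eta$, on which success requires $c\,d^4/\eta$ queries.
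\item[(c)] Let $K\ge2$ and $d\ge C\log K\log(1/\eta)$. There are a pool with $M\le K/\eta$ and a family of labelings, each satisfying A1 and A2 with a compact $G\le O(d)$, $\rho=2$ and $r=1/20$, on which label-blind success requires $cK/\eta$ queries.
\end{itemize}
\end{theorem}

Part (a) shows that term I in~\eqref{eq:main} is essentially optimal. Part (b) shows that term II needs the factor $1/\eta$ and, up to logarithms, at least the fourth power of $d$. Finding the symmetry can thus cost far more than the $d^2$ parameters of one transformation. That construction uses the fact that A2 concerns only bounded transformations.

Part (c) marks a change from the known-group setting, where a coreset fixed in advance is enough. With an unknown group and large $K$, every such coreset can lose a factor of order $1/\eta$ against Algorithm~\ref{alg:main}.

\subsection{Non-amenable groups}

Say that a pool is \emph{shattered by two orbits}, for a class of groups and given $\rho,r$, if it contains two points $z_0,z_1$ with the following property. Every binary labeling with $y(z_0)=0$ and $y(z_1)=1$ satisfies A1 and A2, with $K=2$ and $\nu=0$, for some group in the class.

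\begin{theorem}[Failure without amenability]\label{thm:free}
\mbox{}
\begin{itemize}
\item[(a)] For all sufficiently large $d$, some pool of $M\ge e^{cd}$ points is shattered by two orbits for the discrete subgroups of the Lorentz group $O(1,d-1)$, with $\rho=405$ and $r=1/400$.
\item[(b)] Let $H\le\GL_n(\R)$ be closed and not amenable, acting on $\R^{n\times n}$ by left multiplication. There is a constant $C_H$ such that, for every $m\ge5$, some pool of $M=2^m+2$ points is shattered by two orbits for the discrete subgroups of $H$, with $\rho,1/r\le C_H^m$.
\end{itemize}
In both cases, success with $\eta=1/5$ requires $M/2$ queries.
\end{theorem}

Here two labels would suffice if the group were known. Together with Theorem~\ref{thm:main}, part (b) gives a dichotomy. Fix a closed group $H$ acting on square matrices, and let the unknown symmetry be any closed subgroup of $H$. Take $K=2$, $\nu=0$, $\eta=1/5$, $\delta=1/3$, and $M,\rho,1/r\le e^{O(m)}$. If $H$ is amenable, $O(m^5)$ labels suffice, with a constant depending on $n$. If it is not, $2^{m-1}$ labels can be necessary.

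\section{Conclusion}\label{sec:conclusion}

For closed amenable groups of linear maps and labels with a margin, an active learner can nearly match the size of a group-invariant coreset without knowing the group. It pays an additive term polynomial in the dimension. Adaptivity is necessary for this, and amenability of an ambient group decides whether the same is possible for all of its closed subgroups, in the action on square matrices.

Two limitations remain. The optimal exponent of $d$ lies between $4$ and $8$, and we have not determined it. Also, the learner ranges over exponentially many candidates and solves covering problems exactly, so it is not computationally efficient.

\appendices

\section{Proof of Theorem~\ref{thm:desc}}\label{app:desc}

Write $\size(g)=\max\{\|g\|,\|g^{-1}\|\}$. The first lemma isolates the expanding part of an amenable group.

\begin{lemma}\label{lem:structure}
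Let $G\le\GL_d(\R)$ be closed and amenable. There are $k\le d$, a homomorphism $\sigma$ from $G$ to the permutations of $\{1,\dots,k\}$, and a map $\chi:G\to\R^k$ such that
\begin{gather}
\chi_i(gh)=\chi_{\sigma(h)i}(g)+\chi_i(h),\label{eq:cocycle}\\
\|\chi(g)\|_\infty\le\log\size(g).\nonumber
\end{gather}
For $\tau>0$, let $U_\tau=\{g\in G:\sigma(g)=\mathrm{id},\ \|\chi(g)\|_\infty\le\tau\}$. For every bounded $A\subseteq U_\tau$ there is a Euclidean norm on $\R^d$ in which all elements of $A$ have operator norm at most $e^{2\tau}$.
\end{lemma}

\begin{proof}
Take a $G$-invariant flag of subspaces with irreducible successive quotients $E_1,E_2,\dots$, and give each quotient the Euclidean norm induced from $\R^d$. Fix one quotient $E$, and let $L\le\GL(E)$ be the Zariski closure of the image of $G$. This group has finitely many components. It is reductive because $E$ is irreducible, and amenable by F1. By F2, the semisimple part of its identity component $L^0$ is compact.

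Let $L_s$ be the connected $\R$-split part of the center of $L^0$. Then $L_s$ is normal in $L$ and $L/L_s$ is compact. The space $E$ is the direct sum of the weight spaces of $L_s$, and $L$ permutes them. On each weight space $W$, the group $L_s$ acts by positive scalars. So the stabilizer of $W$, rescaled to have determinant $\pm1$ on $W$, acts through a compact group. It therefore acts by similarities of an auxiliary inner product on $W$.

List the weight spaces of all the quotients as $W_1,\dots,W_k$, and let $\sigma(g)$ be the permutation induced by $g$. Put
\[
\chi_i(g)=\frac{\log|\det(g:W_i\to W_{\sigma(g)i})|}{\dim W_i},
\]
where determinants refer to the norms induced from $\R^d$. Multiplicativity gives~\eqref{eq:cocycle}. The singular values of these maps lie between $1/\size(g)$ and $\size(g)$, which gives the bound on $\chi$.

An element $g\in U_\tau$ acts on $W_i$ as $e^{\chi_i(g)}$ times an isometry of the auxiliary inner product. Split the flag linearly, so that $\R^d=\bigoplus_a E_a=\bigoplus_iW_i$, and take the orthogonal sum of the auxiliary inner products. Then $g$ is block upper triangular, with diagonal blocks of norm at most $e^\tau$. Multiply the norm on $E_a$ by $t^a$. As $t\to\infty$, the off-diagonal blocks tend to zero uniformly on $A$.
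\end{proof}

The norm just constructed can be arbitrarily far from the standard one. The next bound does not depend on how far.

\begin{lemma}\label{lem:growth}
Let $R,\mu\ge1$. Suppose that every $a\in A\subseteq\R^{d\times d}$ has $\|a\|\le R$ and has operator norm at most $\mu$ in one fixed Euclidean norm. Then every product of at most $n$ elements of $A$ has standard norm at most $e\mu^n(ndR)^{2d}$.
\end{lemma}

\begin{proof}
In a suitable orthonormal basis, the second norm is $|\diag(s)x|$ with $0<s_1\le\dots\le s_d$. Let $\omega=ndR$. Call $i$ a \emph{cut} if $s_{i+1}/s_i>\omega^2$. Define $t_1=1$, and let $t_{i+1}/t_i$ equal $\omega$ at cuts and $s_{i+1}/s_i$ elsewhere. The cuts divide the coordinates into blocks. For $a\in A$, put
\[
a'=\diag(s)\,a\diag(s)^{-1},\quad b=\diag(t)\,a\diag(t)^{-1}.
\]
The block diagonal parts of $b$ and $a'$ coincide, so they have norm at most $\mu$. If $i<j$ lie in different blocks, then $|b_{ij}|=|a_{ij}|t_i/t_j\le R/\omega$. If $i>j$ lie in different blocks, then
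\[
|b_{ij}|=|a'_{ij}|\,\frac{t_i/t_j}{s_i/s_j}\le\frac\mu\omega .
\]
Hence $\|b\|\le\mu+dR\mu/\omega=\mu(1+1/n)$. A product of at most $n$ such matrices has norm at most $e\mu^n$. Conjugating back costs a factor $t_d/t_1\le\omega^{2d}$.
\end{proof}

The third lemma is the cube-doubling argument of~\cite{babai}, with equality replaced by closeness.

\begin{lemma}\label{lem:cube}
Let $A$ and $U$ be subsets of a group, with $1\in U=U^{-1}$. Call $g,h$ \emph{close} if $g^{-1}h\in U$. Suppose that there are no $2^n$ pairwise non-close elements among the products of at most $n$ elements of $A$. Then there are $a_1,\dots,a_j\in A$, with $j<n$, such that
\[
A\subseteq QUQ^{-1},\quad Q=\{a_j^{e_j}\cdots a_1^{e_1}:e\in\{0,1\}^j\}.
\]
\end{lemma}

\begin{proof}
Start with $Q=\{1\}$. While some $a\in A$ lies outside $QUQ^{-1}$, replace $Q$ by $Q\cup aQ$. No element of $Q$ is close to an element of $aQ$, and closeness is invariant under left multiplication. So $Q$ doubles in size and remains pairwise non-close. This happens fewer than $n$ times.
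\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:desc}]
Put $\lambda=\log(dR/\varepsilon)$ and $\tau=1/(100d^2)$. Fix $G$ and $\rho$, and let $A=\{g\in G:\size(g)\le R\}$, which contains $G(\rho)$. The parameters $n_1,n_2,R_1,\Lambda,Y$ below depend only on $d,R,\varepsilon$.

\textbf{First pass.}
By~\eqref{eq:cocycle}, $U_\tau$ is symmetric and invariant under conjugation in $G$. Also $g^{-1}h\in U_\tau$ whenever $\sigma(g)=\sigma(h)$ and $\|\chi(g)-\chi(h)\|_\infty\le\tau$. A product of at most $n$ elements of $A$ has $\|\chi\|_\infty\le n\log R$. So a pairwise non-close set of such products has at most
\[
d!\,\big(1+2n\tau^{-1}\log R\big)^d
\]
elements. This is less than $2^n$ for $n=n_1:=\lceil C_1d\lambda\rceil$, with $C_1$ a large constant.

Lemma~\ref{lem:cube} gives a cube $Q_1$ on fewer than $n_1$ generators from $A$, with $A\subseteq Q_1U_\tau Q_1^{-1}=Q_1Q_1^{-1}U_\tau$. Put $R_1=R^{2n_1+1}$, so that $\log R_1=O(d\lambda^2)$. Then every $g\in A$ has the form
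\begin{equation}\label{eq:first}
g=q_1q_1'^{-1}a,\qquad q_1,q_1'\in Q_1,\quad a\in A',
\end{equation}
where $A'=\{a\in U_\tau:\size(a)\le R_1\}$.

\textbf{Second pass.}
The set $A'$ is bounded and symmetric. By Lemmas~\ref{lem:structure} and~\ref{lem:growth}, products of at most $n$ of its elements have size at most $e^\Lambda$, where
\[
\Lambda=2n\tau+1+2d\log(ndR_1).
\]
Put $Y=e^{3\Lambda}$ and $\kappa=\varepsilon/(8Y)$, and define closeness by $U=G(\kappa)$. Two such products are close if their difference has norm at most $\kappa e^{-\Lambda}$. By a volume comparison in $\R^{d\times d}$, a pairwise non-close set has at most $(24e^{5\Lambda}/\varepsilon)^{d^2}$ elements. The logarithm of this number is
\[
n/10+O\big(d^4\lambda^2+d^3\log n\big).
\]
It is less than $n\log2$ for $n=n_2:=\lceil C_2d^4\lambda^2\rceil$, with $C_2$ a large constant. Fix this $n$. Then $\Lambda=O(d^2\lambda^2)$ and $R_1\le e^\Lambda$.

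Lemma~\ref{lem:cube} gives a cube $Q_2$ on fewer than $n_2$ generators from $A'$, with $A'\subseteq Q_2UQ_2^{-1}$. In~\eqref{eq:first}, write $a=q_2uq_2'^{-1}$ with $u\in U$, and set
\begin{equation}\label{eq:word}
w=q_1q_1'^{-1}q_2q_2'^{-1}\in G .
\end{equation}
Both $\|g-w\|$ and $\|g^{-1}-w^{-1}\|$ are at most $R_1e^{2\Lambda}\kappa\le\varepsilon/8$.

\textbf{Rounding.}
Consider all words of the shape~\eqref{eq:word} and their inverses. Each has at most $\ell=2(n_1+n_2)$ letters, and a letter is a generator of $Q_1$ or $Q_2$ or the inverse of one. Every consecutive subword has norm at most $R_1e^{2\Lambda}\le Y$.

Let $\kappa'=\varepsilon/(16\ell Y^2)$. Fix a $\kappa'$-net of the operator-norm ball of radius $Y$, with at most $(3Y/\kappa')^{d^2}=\exp(O(d^4\lambda^2))$ points. Replace each of the at most $\ell$ possible letters by a nearest net point. Expanding in the perturbations shows that a word changes by at most
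\[
\sum_{t\ge1}\binom{\ell}{t}\kappa'^{\,t}Y^{t+1}\le2\ell\kappa'Y^2=\varepsilon/8 .
\]
Let $\widetilde w_+$ and $\widetilde w_-$ be the rounded versions of $w$ and $w^{-1}$. Choose a multiple $\rho'$ of $\varepsilon/4$ in $[\rho+\varepsilon/4,\rho+\varepsilon/2]$, and put
\[
S=\{\widetilde w_+:\|\widetilde w_+-I\|\le\rho',\ \|\widetilde w_--I\|\le\rho'\},
\]
where $w$ ranges over the words~\eqref{eq:word}. The empty word gives $I\in S$.

If $g\in G(\rho)$, its word has $\widetilde w_\pm$ within $\varepsilon/4$ of $g^{\pm1}$, so $\widetilde w_+\in S$. This proves (i). If a word $w$ contributes to $S$, then $w\in G(\rho'+\varepsilon/8)\subseteq G(\rho+\varepsilon)$ and $\|w-\widetilde w_+\|\le\varepsilon/8$. This proves (ii).

Finally, $S$ is determined by $\rho'$, the two numbers of generators, and at most $\ell=O(d^4\lambda^2)$ net points. Hence at most $\exp(O(d^8\lambda^4))$ sets $S$ arise.
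\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Pi^*$ be the partition of Proposition~\ref{prop:prior}. In both parts we compare its weight with the total weight, which is initially $1$.

\begin{proof}[Proof of part (a)]
Suppose that there have been $n_c$ coverage steps and $n_a$ failed audits. A coverage step multiplies the total weight by at most
\[
1-(1-\theta)(1-e^{-\beta})\le\exp\big(-(1-\theta)(1-\beta/2)\beta\big).
\]
At a point where the plurality is wrong, at least half of the voting weight is wrong. So a failed audit multiplies the total weight by at most $1-\theta/2\le e^{-\beta T}$.

The partition $\Pi^*$ never votes wrongly. Each time it is penalized, one of its cells meets $\calQ$ for the first time, so this happens at most $K$ times. Its weight therefore stays at least $e^{-D-\beta K}$. Comparing weights and dividing by $\beta$ gives
\[
(1-\theta)(1-\beta/2)\,n_c+Tn_a\le K+2TD/\theta .
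\]
Since $\beta/2\le\theta/4$ and $\theta\le1/2$, the coefficient of $n_c$ is at least $1/(1+3\theta)$. The algorithm thus stops, after at most
\[
n_c+T(n_a+1)\le(1+3\theta)K+6TD/\theta
\]
queries.

After a failed audit has picked $x$, every partition of positive weight votes correctly at $x$ for the rest of the run. Hence at most $M$ audits test an incorrect $\hat y$. A predictor of error greater than $\eta$ passes with probability at most $(1-\eta)^T\le\delta/M$. A union bound completes the proof.
\end{proof}

\textbf{The variant for part (b).}
Put $J=\lceil\log_2M\rceil$, $p_\ell=2^{\ell-J}$ and $h=8\log(4MJ/\delta)$. Every point has a \emph{level} in $\{0,\dots,J\}$, initially $0$. When a point is promoted to level $\ell$, it is queried with probability $p_\ell$, using a fresh coin. If queried, it is recorded as an \emph{$\ell$-sample}. For a cell $F$, let $F_\ell$ be the set of its points whose current level is at least $\ell$.

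Let $x$ have level $\ell$, and let $F$ be its cell in a partition. If $\ell=J$, the partition votes the known label $y(x)$. If $\ell<J$ and $p_\ell|F_\ell|\ge h$, it votes a most frequent label among the $\ell$-samples in $F$, with ties broken by a fixed rule. Otherwise it abstains; in particular it abstains at level $0$. Starting from the weights $\pi$, repeat the following.
\begin{itemize}
\item \emph{Coverage step.} Suppose that the abstainers at some $x$ hold at least half of the weight, and let $\ell-1$ be the level of $x$. Multiply their weights by $1-\eta p_\ell$ and promote $x$ to level $\ell$.
\item \emph{Audit number $t$}, when there is no such $x$. Let $\hat y$ be the weighted plurality vote. Query $T_t=\lceil96\eta^{-1}\log(8t^2/\delta)\rceil$ independent uniform points, and let $E$ be the multiset of those that $\hat y$ misclassifies. If $|E|\le\eta T_t/2$, return $\hat y$. Otherwise multiply the weight of each $\Pi$ by $1-e_\Pi/2$, where $e_\Pi$ is the fraction of $E$ on which $\Pi$ votes wrongly.
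\end{itemize}

\begin{proof}[Proof of part (b)]
\textbf{Votes of $\Pi^*$.}
Fix a cell $F$ of $\Pi^*$ and a level $\ell\ge1$. Let $n_+=|F_\ell\setminus B|$ and $n_-=|F_\ell\cap B|$. Let $Z$ be the number of $\ell$-samples in $F\setminus B$ minus the number in $F\cap B$. Each coin is tossed after its point has been chosen, so
\[
\exp\Big(-\tfrac Z2+p_\ell\big[(1-e^{-1/2})n_+-(e^{1/2}-1)n_-\big]\Big)
\]
is a nonnegative supermartingale starting at $1$. If $n_-\le|F_\ell|/4$, the bracket is at least $|F_\ell|/8$. By the maximal inequality, the probability that
\[
p_\ell|F_\ell|\ge h,\quad n_-\le|F_\ell|/4,\quad Z\le0
\]
ever hold together is at most $e^{-h/8}$. With probability at least $1-\delta/4$, this occurs for no $F$ and $\ell$.

On that event, $\Pi^*$ can vote wrongly at $x\in F$ only if $x\in B$, or if $x$ lies in a set $F_\ell$ with $|F_\ell\cap B|>|F_\ell|/4$. These sets are nested. Considering the largest one shows that there are at most $4|F\cap B|$ wrong votes in $F$. So at all times $\Pi^*$ votes wrongly on a fraction at most $4\nu\le\eta/32$ of the pool.

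\textbf{Audits.}
Condition on the history before audit $t$. By the Chernoff bounds, each of the following events has probability at most $\delta/(8t^2)$:
\begin{itemize}
\item $\hat y$ has error greater than $\eta$ but passes;
\item $\Pi^*$ votes wrongly on at most $\eta M/32$ pool points but on more than $\eta T_t/16$ of the draws.
\end{itemize}
With probability at least $1-\delta/2$, neither ever occurs. Then the output has error at most $\eta$. Moreover $e_{\Pi^*}\le1/8$ in every failed audit, so the weight of $\Pi^*$ is multiplied by at least $15/16$. At each point of $E$, the wrong voters hold at least a quarter of the weight. Hence the total weight is multiplied by at most $7/8$.

\textbf{Coverage steps.}
Let $\Sigma$ be the sum of the probabilities $p_\ell$ over all promotions so far. These steps multiply the total weight by at most $e^{-\eta\Sigma/2}$.

Consider the promotions to level $\ell$, in a fixed cell $F$ of $\Pi^*$, at which $\Pi^*$ abstains. At the time of the last one, all the points concerned lie in $F_{\ell-1}$, and $|F_{\ell-1}|<h/p_{\ell-1}$. Their probabilities therefore sum to at most $2h$. As $1-u\ge e^{-2u}$ for $0\le u\le1/2$, coverage steps multiply the weight of $\Pi^*$ by at least $e^{-4\eta hKJ}$ in total.

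\textbf{Concluding.}
After $n_a$ failed audits, comparing the weights gives
\[
\eta\Sigma/2+n_a\log(15/14)\le\Phi:=D+4\eta hKJ .
\]
So $\Sigma\le2\Phi/\eta$ and $n_a\le15\Phi$. There are at most $MJ$ promotions, so the algorithm stops.

If $N$ counts the queries made in coverage steps, then $\exp(N-2\Sigma)$ is a supermartingale. Thus $N\le2\Sigma+\log(4/\delta)$ throughout, with probability at least $1-\delta/4$. The audits use at most $(n_a+1)T_{n_a+1}$ queries. The total is $O(\Phi\eta^{-1}\log(\Phi/\delta))$, which gives the stated bound. The failure probabilities add up to at most $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to find a random instance on which the learner fails with probability greater than $1/3$. We use the following observation repeatedly.

\smallskip
\noindent$(*)$ If $u$ unqueried points have independent fair labels, then with probability at least $1/2$ at least $u/2$ of them are misclassified.
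\smallskip

Part (a) follows from $(*)$, since fewer than $(1-2\eta)K$ queries leave more than $2\eta K$ points unqueried.

\begin{proof}[Proof of part (b)]
Let $s$ be the power of two with $5s\le d<10s$, and put
\[
n=s^2,\quad q=\Big\lfloor\frac1{16\eta}\Big\rfloor\ge4,\quad\Delta=\frac1{12qn}.
\]
Take $r=\Delta/3$ and $\rho=s$. We work in $\R^s\times\R^{2s}\times\R^s\times\R^s$, and the group fixes any remaining coordinates. The maps
\[
g_{X,Z}(u,v,z,z')=(u+Xv,\,v,\,z+Zz',\,z')
\]
compose by adding the pairs $(X,Z)$, and $\|g_{X,Z}^{\pm1}-I\|=\max\{\|X\|,\|Z\|\}$.

For $k=(\alpha,\beta)\in(\Z/s\Z)^2$, let $v_k=(e_\alpha,e_\beta)/2$, $u_k=e_{\alpha+\beta}$ and $f_k(X)=\langle u_k,Xv_k\rangle$. Each $f_k(X)$ is the average of two entries of $X$, and different $k$ use different entries.

\textbf{The pool.}
Write $x_k(t)=(t\Delta u_k,v_k,0,0)$. For each $k$, the pool contains the \emph{centers} $x_k(\psi)$, for integers $|\psi|<q$. For each $k$ and each $0\le i<n$, it also contains the \emph{block}
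\[
\{x_k(3q(n+i)+\phi):\phi=0,\dots,q-1\}.
\]
These points lie in the unit ball. There are $K=n(2q-1)$ centers and $N=n^2$ blocks, so $M\le2Nq$. The stated bounds on $M,K,\rho,r$ follow.

In each block choose an independent uniform point $x_k(\xi_{ik})$, its \emph{marked point}. The marked points and the centers $x_k(0)$ get label $1$. All other points get label $0$.

\textbf{The group.}
Let $Z_0,\dots,Z_{n-1}$ be $s\times s$ orthogonal matrices that are pairwise orthogonal in the Frobenius inner product. One may take the tensor products of
\[
\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right),\quad
\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right),\quad
\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right),\quad
\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right).
\]
Let $G$ consist of all $g_{X,Z}$ for which there is $m\in\Z^n$ with
\[
Z=s\sum_im_iZ_i,\qquad f_k(X)=\Delta\sum_im_i\xi_{ik}\ \text{ for all }k.
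\]
This group is closed and abelian. Comparing with the Frobenius norm gives $\|Z\|\ge s|m|$. So every element of $G(\rho+r)$ has $m=0$ or $m=\pm e_i$.

\textbf{A1 holds.}
Fix $i$ and $k$. For each $k'$, put the value $2\Delta\xi_{ik'}\le1$ in one of the two entries of $X$ used by $f_{k'}$. For $k'\ne k$, choose an entry outside the two columns that support $v_k$. Set all other entries to zero. Then $\|X\|\le s$ and $Xv_k=\Delta\xi_{ik}u_k$. Thus $g_{X,sZ_i}\in G(\rho)$ maps $x_k(\psi)$ to $x_k(\psi+\xi_{ik})$. Every point of block $(i,k)$ is the image of a center in this way.

\textbf{A2 holds.}
Suppose that two pool points satisfy $d_{G,\rho+r}\le2r$. They have the same index $k$, because $G$ does not change $v$. Since $2r<\Delta$, comparing $u_k$-coordinates shows that their parameters $t$ differ by $0$ or by some $\xi_{ik}$.

In the second case the difference is at least $3qn$. So one point is a center $x_k(\psi)$, and the other is the block point $x_k(\psi+\xi_{ik})$. It lies in block $(i,k)$, by the spacing of the blocks. Both points have label $1$ exactly when $\psi=0$.

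\textbf{Counting queries.}
Suppose that the learner makes at most $Nq/100$ queries. Call a block \emph{spent} once its marked point has been found or at least $q/2$ of its points have been queried. A query in an unspent block finds the marked point with conditional probability at most $2/q$. So the expected number of spent blocks is at most $(4/q)(Nq/100)=N/25$. With probability at least $23/25$, at least $N/2$ blocks remain unspent.

Given the transcript, the marked points of these blocks are independent, and each is uniform on more than two candidates. Each such block therefore contains an error with probability at least $1/2$, independently of the others. With conditional probability at least $1/2$ there are at least $N/4$ errors, and the error is then at least $1/(8q)>\eta$. The learner fails with probability at least $0.46$, and $Nq/100\ge c\,d^4/\eta$.
\end{proof}

\begin{proof}[Proof of part (c)]
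Let $q=\lfloor1/(5\eta)\rfloor$. By the standard bounds on spherical codes, there are unit vectors $u_1,\dots,u_q\in\R^a$ with pairwise inner products at most $1/100$ in absolute value, where $a=O(\log q)$. There are also unit vectors $v_1,\dots,v_{K-1}\in\R^b$ at pairwise distances at least $1$, where $b=O(\log K)$. Embed $\R^a\otimes\R^b$ in $\R^d$. Let $P_j=\{u_j\otimes v_k:1\le k<K\}$ and $P=\bigcup_jP_j$.

Let $G_j$ be the group of orthogonal maps that fix $u_j\otimes\R^b$ pointwise. Points of $P\setminus P_j$ have projections of norm at most $1/100$ on that subspace. So they are within $3/100<r$ of each other in the quotient metric of $G_j$. Each point of $P_j$ is at distance at least $99/100$ from every other pool point in that metric. Hence every labeling that vanishes off $P_j$ satisfies A1 and A2 with $G_j$ and $K$ centers.

Choose $j$ uniformly, and give $P_j$ independent fair labels. A label-blind set of at most $M/100$ queries misses at least half of $P_j$ with probability at least $49/50$. By $(*)$, the error is then at least $1/(4q)>\eta$ with probability at least $1/2$. Finally, $M=q(K-1)\ge cK/\eta$.
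\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

If a pool with $M>20$ is shattered by two orbits, give its other $M-2$ points independent fair labels. By $(*)$, fewer than $M/2$ queries leave more than $M/4-1>M/5$ errors with probability at least $1/2$. It remains to construct the pools.

\begin{proof}[Proof of part (a)]
Use the hyperboloid model of hyperbolic space in $\R^d$, with hyperbolic distance $d_h$. Let $z_0=(1,0,\dots,0)$, and let $z_1$ be at distance $1$ from it. Choose at least $e^{cd}$ directions at $z_0$ with pairwise angles at least $60^\circ$. Let $x_i$ be the point at distance $5$ from $z_0$ in the $i$th direction.

Given labels $y_i\in\{0,1\}$, let $s_i$ be the hyperbolic reflection that exchanges $x_i$ and $z_{y_i}$. Its mirror bounds the half-space
\[
\calH_i=\{x:d_h(x,x_i)\le d_h(x,z_{y_i})\}.
\]
Let $x\in\calH_i$ and $t=d_h(x,z_0)$. Then $d_h(x,x_i)\le t+1$, so $t\ge2$. If $\vartheta$ is the angle at $z_0$ between $x$ and $x_i$, the law of cosines gives
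\[
\cosh t\cosh5-\sinh t\sinh5\cos\vartheta\le e\cosh t .
\]
Since $(1-\cos30^\circ)\cosh5>e$, this forces $\vartheta<30^\circ$. The half-spaces are therefore pairwise disjoint, and they contain neither $z_0$ nor $z_1$.

Let $G$ be generated by the $s_i$. Each $s_i$ maps the complement of $\calH_i$ into $\calH_i$. By induction, a nonempty reduced word maps $z_0$ and $z_1$ into some $\calH_i$, hence to distance at least $2$ from $z_0$. So $G$ is discrete, and the orbits $Gz_0$ and $Gz_1$ are at hyperbolic distance $1$. Their Euclidean distance is at least $\sqrt{2\cosh1-2}>1$.

The points $z_0,z_1,x_i$ have Euclidean norm less than $150$. Divide them by $150$ to form the pool. We have $\|s_i\|=e^{d_h(z_0,s_iz_0)}\le e^6$, so $s_i\in G(405)$ and A1 holds with centers $z_0,z_1$. The two scaled orbits are more than $1/150>2r$ apart, so A2 holds.
\end{proof}

\begin{proof}[Proof of part (b)]
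We first check that $H$ contains a discrete free subgroup of rank two. If its identity component $H^0$ is not amenable, this is F2. Otherwise the Zariski closure $L$ of $H^0$ is amenable by F1, and $H$ normalizes it. The quotient $H/(H\cap L)$ is discrete, and it is linear because it embeds in a quotient of the algebraic normalizer of $L$. It is not virtually solvable, since $H$ would then be amenable. By F3 it contains a free subgroup of rank two. A lift of this subgroup meets $H^0$ trivially, so it is discrete.

Hence $H$ contains a discrete free group $F$ on three generators $a,b,t_0$. Let $\varepsilon_0>0$ be a lower bound for $\|f-I\|$ over $f\in F\setminus\{I\}$. Let $t_1,\dots,t_{2^m}$ be the conjugates $wt_0w^{-1}$, where $w$ ranges over the positive words of length $m$ in $a,b$. The elements $t_0,t_1,\dots,t_{2^m}$ freely generate a subgroup of $F$. They have size at most $C_0^m$, with $C_0$ depending only on $F$.

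The pool consists of $z_0=I$, $z_1=t_0$ and the $t_i$ with $i\ge1$, all divided by $\sqrt n\,C_0^m$. Given labels $y_i$, put $g_i=t_it_0^{-y_i}$, and let $G$ be generated by the $g_i$. Then $t_i=g_iz_{y_i}$, so A1 holds with $\rho=1+C_0^{2m}$.

The $g_i$ together with $t_0$ again form a free basis, so $t_0\notin G$. If $x$ and $z$ are unscaled pool points with different labels and $g\in G$, then $x$ and $gz$ are therefore distinct elements of $F$. Thus
\[
\|x-gz\|\ge\frac{\|I-x^{-1}gz\|}{\|x^{-1}\|}\ge\varepsilon_0C_0^{-m}.
\]
The Frobenius norm dominates the operator norm. So after scaling, A2 holds with $r=\min\{1,\varepsilon_0\}/(3\sqrt n\,C_0^{2m})$.
\end{proof}

\end{document}
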